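# A SHORT PROOF OF THE SCALING DUALITIES AND OF THE COMPLEXITY BOUNDS FOR SELF-CONCORDANT HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\phi$ be homogeneous of degree $p>0$ on the intersection of a subspace with a pointed closed convex cone, and let $F$ be a $\theta$-logarithmically homogeneous barrier for the cone. Kalantari's four *scaling dualities* relate *homogeneous programming* (HP) to three scaling problems (SP, HSP, ASP). When $F$ is a normal barrier and $\phi$ is $\beta$-compatible with it, he also bounded the number of Newton steps needed for their approximate versions, by potential reduction and, for $p>1$, by path-following. We give a short proof of the dualities, and of these bounds for damped-step versions of the two algorithms. The only result quoted from interior-point theory is the Hessian comparison theorem of Nesterov and Nemirovskii. The proof also gives more. For normal $F$, the Uniform Scaling Duality holds with constant $1$ for every convex $\phi$, and the boundedness hypothesis on the scaling operators is automatic. For $\beta$-compatible $\phi$ with $p>1$ and bounded Hessian on the unit sphere, path-following solves a solvable scaling equation to accuracy $\epsilon$ with an additive $O(\ln\ln\frac1\epsilon)$ dependence on $\epsilon$.

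**Key words.** homogeneous programming, theorems of the alternative, matrix scaling, self-concordance, Newton's method

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction.

This paper concerns four problems attached to a homogeneous function $\phi$ on a cone. HP asks for a nonzero point at which $\phi\le0$. The *scaling problem* (SP) asks for a minimizer of $\phi$ plus a barrier. The *homogeneous scaling problem* (HSP) asks for a minimizer of a Karmarkar-type ratio. The *algebraic scaling problem* (ASP) asks for a solution of an equation generalizing the matrix scaling equation $DQDe=e$.

The main result of Kalantari [3] has two parts. For convex $\phi$ and a normal barrier, HP is solvable exactly when the other three problems are not, and this alternative has weak, separating, and uniform versions. For $\beta$-compatible $\phi$, Newton's method solves approximately whichever side of the alternative holds, in polynomially many steps.

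The proof in [3] uses a duality theorem for nonhomogeneous conic programs, the existence of a central path, the convergence of Newton iterates, and the theory of self-concordant families. It also uses norm bounds for minimizers, paths, and regions of quadratic convergence. We replace this apparatus by three observations.

1. If $\phi$ is convex and $\phi(x)\le0$, then every tangent plane of $\phi$ has nonpositive slope in the direction $x$. This gives the exclusion half of the dualities.
2. The inequality $s\le\exp(s-1)$ compares the two potentials. With compactness, it gives the existence half. It also gives the potential-reduction bound.
3. A rescaled path-following iterate $y$ is either a good starting point for Newton's method on SP, or has large norm. In the second case, comparing function values at $y$ and $y/2$ shows that $\phi(y/\|y\|)$ is small.

In § 2 we describe earlier work, and in § 3 we give the definitions and algorithms. The dualities are proved in §§ 4–5, and the complexity bounds in §§ 6–8. No result of [3] is assumed.

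## 2. History of the scaling dualities, and sources of the proof.

Over the nonnegative orthant, the model is Gordan's theorem [1]. For a positive semidefinite matrix $Q$, it says that either $Qx=0$ for some $x\ge0$, $x\ne0$, or $Qd>0$ for some $d>0$. HP with linear $\phi$ is Karmarkar's canonical problem [6]. Khachiyan and Kalantari [7] solved linear programs by following a path toward a solution of $DQDe=e$. Dualities for general homogeneous functions on the orthant appear in [2], and [3] treats general cones. The shorter treatments known to us cover linear or quadratic $\phi$, on the orthant ([4], and § 11.3 of [3]) or on the semidefinite cone [5].

We keep several ideas from [3] and [7]: the path, the rescaling $t^{1/p}d$, and the alternative between an approximate scaling and an approximate zero. From [3] we also keep the comparison of the two potentials, the Hessian estimate in terms of $q$, and the geometric bound on the growth of the iterates.

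Lemma 3.5 is textbook material ([10]; [8], Chapter 5), proved here for completeness. The estimate for a change of path parameter is of the usual short-step type (see [11]). Leaving an auxiliary path for a final Newton phase is also a standard device [8]. Nesterov [9] has recently used it, together with a lower bound on the Hessian, for a Gordan-type alternative for linear conic systems. Lemma 6.1 combines Dikin's ellipsoid with a classical property of pointed cones. Our contribution is the short route from these ingredients to the general theorem.

## 3. Mathematical preliminaries.

### 3.1. HP, SP, and HSP.

Let $E$ be a Euclidean space, $K\subset E$ a pointed closed convex cone with interior $K^\circ$, and $W$ a subspace. We write $x\ge0$ for $x\in W\cap K$, and $x>0$ for $x\in W\cap K^\circ$. A point $x^0>0$ with $\|x^0\|=1$ is given.

The function $\phi$ is continuous on $W\cap K$, is $C^2$ on $W\cap K^\circ$, and satisfies $\phi(tx)=t^p\phi(x)$ for $t>0$, where $p>0$. Derivatives of functions involving $\phi$ are taken along $W$.

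The barrier $F$ is $C^2$ on $K^\circ$, has positive definite Hessian, and tends to $\infty$ at the boundary of $K$. It satisfies $F(tx)=F(x)-\theta\ln t$, where $\theta\ge1$. Put $\|h\|_d=\nabla^2F(d)[h,h]^{1/2}$. Differentiating the homogeneity relation gives

$$\nabla^2F(d)d=-\nabla F(d),\qquad \|d\|_d^2=\theta,\qquad |\nabla F(d)[h]|\le\sqrt\theta\,\|h\|_d. \tag{3.1}$$

**DEFINITION 3.1.** *Let*

$$\mu=\min\{\phi(x):x\ge0,\ \|x\|=1\},\qquad \psi=\phi+F,\qquad X=\phi\exp(pF/\theta),$$

*and let $\psi^*,X^*$ be the infima of $\psi,X$ over $x>0$. HP is solvable if $\mu\le0$. SP is solvable if $\psi^*$ is attained. HSP is solvable if $X^*$ is positive and attained. For $\epsilon\in(0,1)$, a point $d>0$ solves $\epsilon$-HP if $\phi(d/\|d\|)\le\epsilon$. It solves $\epsilon$-SP if $\psi(d)-\psi^*\le\epsilon$. When $X^*>0$, it solves $\epsilon$-HSP if $X(d)/X^*\le\exp(\epsilon)$.*

### 3.2. The scaling equation.

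Fix $M\ge1$. For each $d\in K^\circ$, fix an operator $D$ on $E$, called the *scaling* at $d$, such that

$$\|z\|^2\le\|Dz\|_d^2\le M\|z\|^2\qquad(z\in E). \tag{3.2}$$

Every operator-cone in the sense of [3] is such a family. The scalings are *exact* if $M=1$, as for $D=\nabla^2F(d)^{-1/2}$. Let $e_d=D^{-1}d$ and $K_d=D^{-1}K$, and let $P_d$ be the orthogonal projection onto $D^{-1}W$.

**DEFINITION 3.2.** *For $d>0$ let*

$$v(d)=P_dD^T\nabla\phi(d),\qquad r(d)=\|P_dD^T\nabla\psi(d)\|.$$

*The scaling equation (SE) is $r(d)=0$, and ASP is solvable if SE has a solution. The point $d$ solves $\epsilon$-ASP if $r(d)<\epsilon$.*

Thus SE says that $d$ is a stationary point of $\psi$. For exact scalings, (3.1) gives $r(d)=\|v(d)-e_d\|$, so SE reads $v(d)=e_d$. If $p\neq1$, Euler's identity turns this into $P_dD^T\nabla^2\phi(d)De_d=(p-1)e_d$. (The reciprocal factor printed in [3] is a slip.)

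Since $r(d)=\max\{\nabla\psi(d)[Dz]:Dz\in W,\ \|z\|\le1\}$, (3.2) gives

$$\nu(d)\le r(d)\le\sqrt M\,\nu(d),\qquad \nu(d)=\max\{\nabla\psi(d)[h]:h\in W,\ \|h\|_d\le1\}. \tag{3.3}$$

### 3.3. Self-concordance.

**DEFINITION 3.3.** *A $C^3$ function $f$ on an open convex set $G$ is standard if its Hessian is positive definite, it tends to $\infty$ at the boundary of $G$, and*

$$|\nabla^3f(x)[h,h,h]|\le2\,\nabla^2f(x)[h,h]^{3/2}.$$

*The barrier $F$ is normal if it is standard on $K^\circ$. For $\beta\ge0$, the function $\phi$ is $\beta$-compatible if $F$ is normal, $\phi$ is convex and $C^3$ on $W\cap K^\circ$, and for $d>0$, $h\in W$,*

$$|\nabla^3\phi(d)[h,h,h]|\le3\sqrt3\,\beta\,\nabla^2\phi(d)[h,h]\,\|h\|_d.$$

For standard $f$, write $|h|_x=\nabla^2f(x)[h,h]^{1/2}$. The *decrement* and the *damped Newton iterate* are

$$\lambda(x)=\max\{\nabla f(x)[h]:|h|_x\le1\},\qquad x'=x-\frac{\nabla^2f(x)^{-1}\nabla f(x)}{1+\lambda(x)}.$$

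The following is the one result that we quote.

**THEOREM 3.4.** ([10], Theorem 2.1.1) *If $f$ is standard, $x\in G$, and $a=|h|_x<1$, then $x+h\in G$ and*

$$(1-a)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-a)^{-2}\nabla^2f(x).$$

**LEMMA 3.5.** *Let $f$ be standard, $x\in G$, and $\lambda=\lambda(x)$.*

(a) *If $\lambda\le\frac12$, then $f(x)-\inf f\le\lambda^2$.*

(b) *If the ray $\{x+sh:s\ge0\}$ lies in $G$ and $f$ is nonincreasing on it, then $-\nabla f(x)[h]\ge|h|_x$.*

(c) *We have $|x'-x|_x<1$, $x'\in G$, $f(x')\le f(x)-\lambda+\ln(1+\lambda)$, and $\lambda(x')\le2\lambda^2$.*

*Proof.* Let $x+h\in G$ and $a=|h|_x>0$, and put $\omega(s)=\nabla^2f(x+sh)[h,h]$. By definition $|(\omega^{-1/2})'|\le1$, so $\omega(s)\ge a^2/(1+sa)^2$. Integrating twice,

$$f(x+h)-f(x)\ge\nabla f(x)[h]+a-\ln(1+a). \tag{3.4}$$

For $\lambda\le\frac12$ the right side is at least $(1-\lambda)a-\ln(1+a)\ge\lambda+\ln(1-\lambda)\ge-\lambda^2$. This proves (a). For (b), apply (3.4) to $sh$, divide by $s$, and let $s\to\infty$.

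For (c), take $h=x'-x$. Then $a=\lambda/(1+\lambda)$ and $(1-a)^{-1}=1+\lambda$. By Theorem 3.4, $x'\in G$ and $\omega(s)\le a^2/(1-sa)^2$. Integrating twice,

$$f(x')-f(x)\le-\lambda a-a-\ln(1-a)=-\lambda+\ln(1+\lambda).$$

Let $H=\nabla^2f(x)$ and $\bar H=\int_0^1\nabla^2f(x+sh)\,ds$. Theorem 3.4 gives $(1-a)H\preceq\bar H\preceq(1+\lambda)H$, so $0\preceq(1+\lambda)H-\bar H\preceq2\lambda H$. Hence $\nabla f(x')=(\bar H-(1+\lambda)H)h$ has dual norm at most $2\lambda a$ at $x$. At $x'$ its dual norm is at most $2\lambda a/(1-a)=2\lambda^2$. □

### 3.4. The two algorithms.

Suppose $\phi$ is $\beta$-compatible, and put $b=1+\beta$. Let $f=t\phi+\ell+F$, with $t>0$ and $\ell$ linear. Then $b^2f$ is standard on $W\cap K^\circ$. Indeed, with $\xi=t\nabla^2\phi(d)[h,h]$ and $\eta=\|h\|_d^2$, the inequality $27\xi^2\eta\le4(\xi+\eta)^3$ gives

$$|\nabla^3f(d)[h,h,h]|\le3\sqrt3\,\beta\,\xi\sqrt\eta+2\eta^{3/2}\le2b(\xi+\eta)^{3/2}.$$

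Let $\lambda(f,d)$ and $NEW(f,d)$ be the decrement and the damped Newton iterate of $b^2f$. Explicitly,

$$\lambda(f,d)=b\max\{\nabla f(d)[h]:h\in W,\ \nabla^2f(d)[h,h]\le1\}. \tag{3.5}$$

Define

$$u=-\nabla\psi(x^0)\in W,\qquad f^{(t)}(x)=t\phi(x)+t\langle u,x\rangle+F(x),\qquad \alpha=1-\frac1{8b\sqrt\theta}.$$

**Potential-Reduction:**

- **Initialization.** Let $d=x^0$.
- **Phase I.** While $\lambda(\psi,d)>\frac14$, replace $d$ by $NEW(\psi,d)$.
- **Phase II.** Continue replacing $d$ by $NEW(\psi,d)$.

**Path-Following** (for $p>1$)**:**

- **Initialization.** Let $t=1$, $d=x^0$.
- **Phase I.** While $\lambda(\psi,t^{1/p}d)>\frac14$, replace $t$ by $\alpha t$, and then $d$ by $NEW(f^{(t)},d)$.
- **Phase II.** Replace $d$ by $t^{1/p}d$. Then repeatedly replace $d$ by $NEW(\psi,d)$.

These are variants of the algorithms in [3]. We use one step rule instead of three. Our path-following method also leaves the path by a test, rather than at a preassigned $t$, and always finishes on $\psi$.

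### 3.5. Summary of the results.

The table shows where each part of the main result of [3] is proved.

| Result | In [3] | Here | Main ingredient |
|---|---|---|---|
| Weak Scaling Duality | Theorem 4.2 | Theorem 4.1 | inequality (4.1) |
| Scaling Duality | Theorem 5.5 | Theorem 5.2 | Lemma 5.1 |
| Scaling Separation Duality | Theorem 7.1 | Theorem 5.3 | Theorem 5.2 |
| Uniform Scaling Duality | Theorem 6.3 | Theorem 5.4 | Lemma 5.1 |
| Potential-reduction complexity | Theorem 9.3 | Theorem 7.1 | inequality (4.1) |
| Path-following complexity | Theorem 10.4 | Theorem 8.2 | Lemma 8.1 |

As in [3], complexity means the number of Newton steps. The bounds concern $\epsilon$-HP when $\mu\le0$, and the other three problems when $\mu>0$. Inside $O(\cdot)$, every logarithm is read as at least $1$, and $\mu$ as $\min\{\mu,1\}$.

## 4. Proof of the Weak Scaling Duality.

In this section $\phi$ need not be convex. Define

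$$\Psi(d)=\frac\theta p\exp\Big(\frac p\theta\psi(d)-1\Big),\qquad R=\sup\{\exp(-pF(d)/\theta):d>0,\ \|d\|=1\}.$$

The number $R$ is finite, because $F$ lies above its tangent plane at $x^0$. Applying $s\le\exp(s-1)$ to $s=p\phi(d)/\theta$ gives

$$X(d)\le\Psi(d),\quad\text{with equality if }p\phi(d)=\theta. \tag{4.1}$$

Note that $X$ is constant on rays, and that $\Psi$ is an increasing function of $\psi$.

**THEOREM 4.1.** (Weak Scaling Duality) *If $\mu>0$, then $\psi$ has a minimizer $d^*$. This point solves SE and minimizes $X$. Moreover $X^*>0$, and for all $d>0$,*

$$\ln\frac{X(d)}{X^*}\le\frac p\theta\,(\psi(d)-\psi^*). \tag{4.2}$$

*In particular, if SE has only one solution, that solution minimizes both potentials.*

*Proof.* We have $\psi(d)\ge\mu\|d\|^p-\theta\ln\|d\|-\frac\theta p\ln R$, so the sublevel sets of $\psi$ are bounded. They are closed, since $\psi\ge F$ tends to $\infty$ at the boundary. Hence a minimizer $d^*$ exists, and it is stationary.

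Given $d>0$, choose $\tau>0$ with $p\phi(\tau d)=\theta$. By (4.1),

$$X(d)=\Psi(\tau d)\ge\Psi(d^*)\ge X(d^*).$$

Thus $X^*=X(d^*)=\Psi(d^*)>0$. Now $X(d)/X^*\le\Psi(d)/\Psi(d^*)$, which is (4.2). □

## 5. Proof of the three convex dualities.

**LEMMA 5.1.** *Let $d>0$, $x\ge0$, and $x\ne0$. Then $\nabla F(d)[x]<0$. If $\phi$ is convex and $\phi(x)\le0$, then $\nabla\phi(d)[x]\le0$.*

*Proof.* Suppose a convex function $g$ is differentiable at $d$ and bounded above on $\{sx:s\ge1\}$. Letting $s\to\infty$ in

$$g(sx)\ge g(d)+\nabla g(d)[sx-d]$$

gives $\nabla g(d)[x]\le0$. This proves the assertion about $\phi$. It also gives $\nabla F(d)[x]\le0$ for $x\in K^\circ$, and hence for all $x\in K$ by continuity. The function $s\mapsto\nabla F(d+sx)[x]$ is therefore nonpositive on $[0,\infty)$. It is strictly increasing, so it is negative at $s=0$. □

**THEOREM 5.2.** (Scaling Duality) *For convex $\phi$, the following are equivalent:*

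1. *$\mu>0$;*
2. *HSP is solvable;*
3. *SP is solvable;*
4. *SE has a solution;*
5. *for some $d>0$, we have $\nabla\phi(d)[x]>0$ for all $x\ge0$, $x\ne0$.*

*When they hold, $d^*$ is the only solution of SE.*

*Proof.* Theorem 4.1 gives (1)⇒(2). For (2)⇒(3), scale a minimizer $d$ of $X$ so that $p\phi(d)=\theta$. Then $\Psi(d)=X(d)\le X(y)\le\Psi(y)$ for all $y>0$. The implication (3)⇒(4) is stationarity. At a solution of SE we have $\nabla\phi(d)[x]=-\nabla F(d)[x]$, so the first part of Lemma 5.1 gives (4)⇒(5). Its second part gives (5)⇒(1). Uniqueness follows from the strict convexity of $\psi$. □

Call a cone *acute* if any two of its elements have nonnegative inner product.

**THEOREM 5.3.** (Scaling Separation Duality) *Let $\phi$ be convex, the scalings exact, and every $K_d$ acute. Then $\mu>0$ if and only if $v(d)\in K_d^\circ$ for some $d>0$. If each $K_d$ contains the ball of a fixed radius $\gamma>0$ about $e_d$, then $\mu\le0$ if and only if $\|v(d)-e_d\|\ge\gamma$ for all $d>0$.*

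*The acuteness hypothesis holds for the nonnegative, semidefinite, and second-order cones, with their usual logarithmic barriers.*

*Proof.* If $\mu>0$, then $v(d^*)=e_{d^*}\in K_{d^*}^\circ$. Conversely, let $v(d)\in K_d^\circ$, and let $x\ge0$, $x\neq0$. Put $z=D^{-1}x$. For small $\delta>0$ we have $v(d)-\delta z\in K_d$, so

$$\nabla\phi(d)[x]=\langle v(d),z\rangle\ge\delta\|z\|^2>0.$$

Theorem 5.2 gives $\mu>0$. The second assertion follows, since $\|v(d)-e_d\|<\gamma$ forces $v(d)\in K_d^\circ$.

For exact scalings, $\langle D^{-1}x,D^{-1}y\rangle=\nabla^2F(d)[x,y]$. We must show that this is nonnegative for $x,y\in K$ in the three listed cases. In each case some linear automorphism of $K$ carries $d$ to the center $e$ and changes $F$ by a constant. These are, respectively, a diagonal map, a congruence, and a multiple of a Lorentz transformation. So we may take $d=e$. There the Hessian is a positive multiple of the identity, and $K$ itself is acute. □

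**THEOREM 5.4.** (Uniform Scaling Duality) *Let $\phi$ be convex and $F$ normal. Then $\mu\le0$ if and only if $r(d)\ge1$ for all $d>0$.*

*Proof.* If $\mu>0$, then $r(d^*)=0$. Otherwise choose $x\ge0$, $x\ne0$, with $\phi(x)\le0$. By Lemma 5.1, $F$ decreases along every ray $d+sx$. Lemmas 5.1 and 3.5(b) then give

$$-\nabla\psi(d)[x]\ge-\nabla F(d)[x]\ge\|x\|_d.$$

By (3.3), $r(d)\ge\nu(d)\ge1$. □

*Remark.* For general cones, [3] assumes $\beta$-compatibility and obtains the constant $1/(1+\beta)$. The constant $1$ is best possible, as $K=\Re_+$, $\phi=0$, $F=-\ln x$ shows.

## 6. Bounded scalings and the common final phase.

**LEMMA 6.1.** *If $F$ is normal, there is a finite least constant $\rho$ such that*

$$\|h\|\le\rho\,\|d\|\,\|h\|_d\qquad(d\in K^\circ,\ h\in E). \tag{6.1}$$

*It satisfies $\rho\ge1/\sqrt\theta$, and every scaling satisfies $\|D\|\le\sqrt M\rho\|d\|$.*

*Proof.* Since $K$ is closed and pointed, there is a vector $c$ with $\langle c,x\rangle\ge\|x\|$ on $K$. If $\|h\|_d<1$, then $d\pm h\in K$ by Theorem 3.4. Therefore

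$$2\|h\|\le\|d+h\|+\|d-h\|\le2\langle c,d\rangle\le2\|c\|\,\|d\|,$$

and $\rho\le\|c\|$. Taking $h=d$ in (6.1) gives $\rho\sqrt\theta\ge1$. Taking $h=Dz$ gives the last assertion. □

*Remark.* Thus every operator-cone of a normal barrier is bounded, which is an additional hypothesis in [3]. If $\|D\|\le\rho'\|d\|$ for all $d$, then (3.2) gives $\rho\le\rho'$. So our $\rho$ never exceeds the parameter used there.

From now on $\phi$ is $\beta$-compatible. Put

$$q=\sup\{\|\nabla^2\phi(d)\|:d>0,\ \|d\|=1\}.$$

The next lemma reduces the analysis of either algorithm to a single estimate. Let $d^k$ be the value of $d$ after $k$ steps of Phase I, and write $\ln^+=\max\{\ln,0\}$.

**LEMMA 6.2.** *Suppose $A\ge0$ and $B>0$ satisfy*

$$\phi(d^k/\|d^k\|)\le A\exp(-k/B) \tag{6.2}$$

*whenever Phase I reaches $d^k$ and does not stop there. Put $n(\eta)=1+B\ln^+(A/\eta)$.*

(i) *If $\mu\le0$, Phase I never stops, and $\epsilon$-HP is solved within $n(\epsilon)$ steps.*

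(ii) *If $\mu>0$, Phase I stops within $n(\mu)$ steps. The problems $\epsilon$-SP and $\epsilon$-HSP are solved in $O(n(\mu)+\ln\ln\frac1\epsilon)$ steps in all. If $q<\infty$, then $\epsilon$-ASP is solved in*

$$O\Big(n(\mu)+\ln\ln\frac{M(1+\rho)(1+q)}\epsilon\Big)$$

*steps in all. The implied constants depend only on $p$.*

*Proof.* (i) Choose $x\ge0$, $x\neq0$, with $\phi(x)\le0$. By Lemma 5.1, $\psi$ decreases along every ray $d+sx$. Lemma 3.5(b), applied to $b^2\psi$, gives $\lambda(\psi,d)\ge1$ for all $d>0$. So Phase I never stops, and (6.2) gives the count.

(ii) The left side of (6.2) is at least $\mu$, so Phase I stops after $N\le n(\mu)$ steps. Let $d$ be the $k$-th iterate of Phase II. By Lemma 3.5(c), $\lambda(\psi,d)\le2^{-2^k}$. Lemma 3.5(a) and (4.2) give

$$\psi(d)-\psi^*\le2^{-2^k},\qquad \ln(X(d)/X^*)\le p\,2^{-2^k}.$$

This settles $\epsilon$-SP and $\epsilon$-HSP.

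For $\epsilon$-ASP, homogeneity and (6.1) give

$$\nabla^2\psi(d)[h,h]\le q\|d\|^{p-2}\|h\|^2+\|h\|_d^2\le(1+q\rho^2\|d\|^p)\,\|h\|_d^2.$$

Each function $b^2f$ used by the algorithms has Hessian at least $\nabla^2F$. So by Lemma 3.5(c), a Newton step $h$ from a point $y$ has $\|h\|_y<1$. By (6.1), it multiplies the norm of the iterate by at most $1+\rho$. Rescaling by $t^{1/p}$ does not increase the norm. Hence $\|d\|\le(1+\rho)^{N+k}$, and (3.3) and (3.5) give

$$r(d)\le2^{-2^k}\Big[M\big(1+q\rho^2(1+\rho)^{p(N+k)}\big)\Big]^{1/2}.$$

Let $L=\log_2(M(1+\rho)(1+q)/\epsilon)$. Then $r(d)<\epsilon$ as soon as $2^k>L(1+p(N+k))$. This holds for some $k=O(\ln N+\ln L)$. □

## 7. The Potential-Reduction Complexity Theorem.

**THEOREM 7.1.** (Potential-Reduction Complexity Theorem) *Let $\phi$ be $\beta$-compatible, and put $\sigma=\Psi(x^0)$. The Potential-Reduction algorithm satisfies Lemma 6.2 with*

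$$A=R\sigma,\qquad B=40b^2\theta/p.$$

*In particular, for fixed $\beta,p,M$, the numbers of Newton steps are:*

- *for $\epsilon$-HP, when $\mu\le0$:* $\;O\big(\theta\ln\frac{R\sigma}\epsilon\big)$;
- *for $\epsilon$-SP and $\epsilon$-HSP, when $\mu>0$:* $\;O\big(\theta\ln\frac{R\sigma}\mu+\ln\ln\frac1\epsilon\big)$;
- *for $\epsilon$-ASP, when $\mu>0$ and $q<\infty$:* $\;O\big(\theta\ln\frac{R\sigma}\mu+\ln\ln(1+\rho)+\ln\ln\frac q\epsilon\big)$.

*If $\mu\le0$, then also $\psi^*=-\infty$ and $X^*\le0$.*

*Proof.* By Lemma 3.5(c), each step of Phase I lowers $b^2\psi$ by at least $\frac14-\ln\frac54>\frac1{40}$. Hence $\Psi(d^k)\le\sigma\exp(-k/B)$. By (4.1) and the definition of $R$,

$$\phi(d^k/\|d^k\|)=X(d^k)\exp\Big(-\frac p\theta F(d^k/\|d^k\|)\Big)\le R\,\Psi(d^k).$$

This is (6.2). If $\mu\le0$, Phase I never stops. Then $\psi(d^k)\to-\infty$ and $X(d^k)\le\Psi(d^k)\to0$. □

## 8. The Path-Following Complexity Theorem.

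**LEMMA 8.1.** (Path-Following Lemma) *Let $\phi$ be $\beta$-compatible, $p>1$, $t\in(0,1]$, $d>0$, and $\lambda(f^{(t)},d)\le\frac18$.*

(a) *The point $d'=NEW(f^{(\alpha t)},d)$ satisfies $\lambda(f^{(\alpha t)},d')\le\frac18$.*

(b) *Either $\lambda(\psi,t^{1/p}d)\le\frac14$, or*

$$\phi(d/\|d\|)\le2\theta\,(8b\rho\|u\|)^p\,t^{p-1}.$$

*Proof.* (a) We have $f^{(\alpha t)}=\alpha f^{(t)}+(1-\alpha)F$. Its Hessian dominates both $\alpha\nabla^2f^{(t)}$ and $\nabla^2F$. By (3.5) and (3.1),

$$\lambda(f^{(\alpha t)},d)\le\sqrt\alpha\,\lambda(f^{(t)},d)+(1-\alpha)b\sqrt\theta\le\tfrac14.$$

Now apply Lemma 3.5(c).

(b) Put

$$y=t^{1/p}d,\qquad s=t^{1-1/p},\qquad g=\psi+s\langle u,\cdot\rangle,\qquad w=8b\rho s\|u\|\,\|y\|.$$

By homogeneity, $g(t^{1/p}x)=f^{(t)}(x)-\frac\theta p\ln t$. The decrement is invariant under linear changes of variable, so $\lambda(g,y)\le\frac18$. The functions $g$ and $\psi$ have the same Hessian, which dominates $\nabla^2F$. Hence (3.5) and (6.1) give

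$$\lambda(\psi,y)\le\lambda(g,y)+b\rho s\|u\|\,\|y\|\le\frac{1+w}8.$$

If $w\le1$, the first alternative holds.

Suppose $w>1$. We may assume $\phi(y)>0$, since otherwise the second alternative is trivial. By Lemma 3.5(a),

$$\tfrac1{64}\ge g(y)-g(y/2)=(1-2^{-p})\phi(y)+\tfrac12s\langle u,y\rangle-\theta\ln2.$$

Here $1-2^{-p}\ge\frac12$. Also $s\|u\|\,\|y\|=w/(8b\rho)\le\theta w/8$, because $\rho\ge1/\sqrt\theta$. Therefore

$$\phi(y)\le2\theta\ln2+\tfrac1{32}+\tfrac18\theta w\le2\theta w\le2\theta w^p.$$

Divide by $\|y\|^p$, and use $s^p=t^{p-1}$. □

**THEOREM 8.2.** (Path-Following Complexity Theorem) *Let $\phi$ be $\beta$-compatible and $p>1$. The Path-Following algorithm satisfies Lemma 6.2 with*

$$A=2\theta(8b\rho\|u\|)^p,\qquad B=\frac{8b\sqrt\theta}{p-1}.$$

*In particular, for fixed $\beta,p,\rho,M$, the numbers of Newton steps are:*

- *for $\epsilon$-HP, when $\mu\le0$:* $\;O\big(\sqrt\theta\ln\frac{\theta\|u\|}\epsilon\big)$;
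- *for $\epsilon$-SP and $\epsilon$-HSP, when $\mu>0$:* $\;O\big(\sqrt\theta\ln\frac{\theta\|u\|}\mu+\ln\ln\frac1\epsilon\big)$;
- *for $\epsilon$-ASP, when $\mu>0$ and $q<\infty$:* $\;O\big(\sqrt\theta\ln\frac{\theta\|u\|}\mu+\ln\ln\frac q\epsilon\big)$.

*Proof.* By the choice of $u$, $\lambda(f^{(1)},x^0)=0$. Lemma 8.1(a) then gives $\lambda(f^{(t)},d^k)\le\frac18$ with $t=\alpha^k$, throughout Phase I. If Phase I does not stop at $d^k$, Lemma 8.1(b) gives

$$\phi(d^k/\|d^k\|)\le A\alpha^{k(p-1)}\le A\exp(-k/B).$$

This is (6.2). □

*Remark.* The bounds of Theorem 7.1 are those of [3]. The bounds of Theorem 8.2 improve on [3] in two respects. The first two no longer involve $q$. The third replaces the term $\sqrt\theta\ln\frac1\epsilon$ by $\ln\ln\frac1\epsilon$.
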